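# Discontinuous posterior distributions can be repaired by a small change of prior

Claude

*Autonomous unpublished manuscript*

## Abstract

If exact inference under a prior is impossible, how much must the prior change to make it possible? Freer and Roy (2010) showed that the posteriors of an exchangeable sequence are computable whenever its predictive distributions are. This hypothesis is fragile: among species sampling models with a nonatomic base measure, it holds only for Dirichlet processes and their degenerate limits. We prove that, nevertheless, every prior on distributions on $[0,1]$ has an $\varepsilon$-contamination whose posterior is continuous at every data set of every size. These posteriors can be made computable, uniformly in $\varepsilon$, if and only if the original predictives are $L^1$-computable. For a computable prior the halting problem always suffices as an oracle, and we give a computable prior for which it is needed by every prior not singular to it.

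## 1 Introduction

Many nonparametric models are specified by a rule for predicting the next observation. Freer and Roy (2010) proved that if this rule is computable and the sequence is exchangeable, then the posterior distribution of the directing random measure is computable too, even when there is no Bayes' rule.

A program that reads real numbers to finite precision can compute only continuous functions of them. Consider the Pitman–Yor process with discount $\sigma>0$, concentration $\alpha$ and nonatomic base measure $H$. After two observations equal to $x$, it predicts

$$\frac{(2-\sigma)\,\delta_x+(\alpha+\sigma)H}{\alpha+2}.$$

After two distinct observations near $x$, it predicts approximately

$$\frac{(2-2\sigma)\,\delta_x+(\alpha+2\sigma)H}{\alpha+2}.$$

Ties have positive probability, so no choice of version removes this jump. Section 3 shows that essentially every species sampling model other than the Dirichlet process has the same defect.

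One known remedy is to add smooth noise to the observations (Ackerman, Freer, and Roy 2019). This destroys all ties, so the new law of the sequence is singular to the old one. Another is to approximate the posterior separately at each sample size, but the approximations need not be the posteriors of any one model.

We ask whether one can instead keep the model with probability $1-\varepsilon$. Given a prior $\mu$, is there a prior

$$\tilde\mu=(1-\varepsilon)\mu+\varepsilon\rho \tag{1}$$

under which exact inference is continuous, or computable, at all sample sizes at once?

Section 4 shows that continuity can always be achieved, and characterizes when computability can. In particular, it is enough to be able to simulate a data set together with its predictive distribution. Section 5 shows that some computable priors admit no computable repair.

## 2 Computable posterior distributions

### 2.1 Basic notions

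Let $S=[0,1]$, and give $S^k$ the maximum metric. Let $\mathscr P$ be the space of probability measures on $S$, and $\mathscr P^2$ the space of *priors*, that is, probability measures on $\mathscr P$. Each carries its Wasserstein-1 metric $d$, which is jointly convex and at most the total variation distance. We write $|\mu|$ for the total variation norm, $\mu(f)$ for an integral, and $f\mu$ for the measure with density $f$.

These spaces are effectively compact computable metric spaces. We use standard facts about them (Weihrauch 2000; Hoyrup and Rojas 2009). Computable functions have computable moduli of uniform continuity. Integrals, products, reweightings and images of computable measures under computable functions are computable.

A finite nonzero measure $\mu$ on $\mathscr P$ has *marginals* $M_k^\mu$ and *posteriors* $\Pi_k^\mu:S^k\to\mathscr P^2$, defined for $k\ge0$ by

$$\mu(d\nu)\,\nu^{\otimes k}(dx)=M_k^\mu(dx)\,\Pi_k^\mu(x)(d\nu). \tag{2}$$

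The *predictive* $P_k^\mu(x)\in\mathscr P$ is the mean of $\Pi_k^\mu(x)$. We omit $\mu$ when it is clear. If $\mu=\sum_i\mu_i$, then

$$\Pi_k^\mu=\sum_i\frac{dM_k^{\mu_i}}{dM_k^\mu}\,\Pi_k^{\mu_i}. \tag{3}$$

Let $\phi_i^N(x)=\max(0,1-|Nx-i|)$ for $0\le i\le N$. An *$N$-tent* on $S^k$ is a product $\psi=\psi_1\otimes\dots\otimes\psi_k$ of such functions. The $N$-tents sum to one, and each is supported within $1/N$ of its center.

A *kernel* is a Borel map from $S^k$ to $\mathscr P$ or $\mathscr P^2$. It is *simple* if it has the form $\sum_\psi\psi(x)\pi_\psi$, where $\psi$ ranges over the $N$-tents and each $\pi_\psi$ is a finitely supported measure with a rational description. Continuous kernels are uniform limits of simple ones, effectively so if they are computable. By Lusin's theorem, simple kernels are dense among all kernels for the distance $\int d(F,F')\,dM_k$.

**Definition 1.** Let $(\Gamma_k)_{k\ge0}$ be the posteriors or the predictives of $\mu$. They are

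- *everywhere computable* if one program computes a version of $\Gamma_k(x)$ for all $k$ and all $x\in S^k$;
- *a.e. computable* if one program does so for all $k$ and $M_k$-almost all $x$;
- *$L^1$-computable* if one program, given $k$ and a rational $\eta>0$, outputs a simple kernel $F$ with $\int d(\Gamma_k,F)\,dM_k\le\eta$.

The second notion is that of Freer and Roy (2010, Def. 6).

### 2.2 Tame measures

Call $\mu$ *tame* if $|\mu|$ is computable and its posteriors are $L^1$-computable. Since $\Pi_0=\mu/|\mu|$, a tame measure and its marginals are computable. Put

$$D_k(\mu,F)=\int d(\Pi_k^\mu,F)\,dM_k^\mu .$$

All the lemmas below are uniform in the programs involved.

**Lemma 1.** *Suppose the marginals $M_k$ are uniformly computable. If $(\Gamma_k)$ is $L^1$-computable, then $\int u(x,\Gamma_k(x))\,M_k(dx)$ is computable for every computable real function $u$. Conversely, if $\int d(\Gamma_k,F)\,dM_k$ is computable uniformly in $k$ and simple $F$, then $(\Gamma_k)$ is $L^1$-computable.*

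*Proof.* Given $\eta$, compute $C$ with $|u(x,\pi)-u(x,\pi')|\le\eta+C\,d(\pi,\pi')$, and replace $\Gamma_k$ by a simple kernel within $\eta/C$. For the converse, search through the simple kernels. □

Hence the predictives are $L^1$-computable whenever a program can sample the pair $(X_{1:k},P_k(X_{1:k}))$, because computable random variables have computable laws. This covers a.e. computable predictives, by sequential sampling (Freer and Roy 2010, Lemmas 2 and 3).

**Lemma 2.** *For finite measures $\mu,\mu'$ and any kernel $F$,*

$$|D_k(\mu,F)-D_k(\mu',F)|\le|\mu-\mu'| .$$

*If $\mu$ and $F$ are computable, then $D_k(\mu,F)$ is lower semicomputable.*

*Proof.* We claim that

$$D_k(\mu,F)=\sup_h\int\mu(d\nu)\int\nu^{\otimes k}(dx)\,\Big[h(x,\nu)-F(x)\big(h(x,\cdot)\big)\Big].$$

Here $h(x,\nu)=\sum_\psi\psi(x)h_\psi(\nu)$, the sum is over the $N$-tents for some $N$, and the $h_\psi$ come from a fixed computable dense sequence of 1-Lipschitz functions $\mathscr P\to[0,1]$.

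By (2) and Kantorovich–Rubinstein duality, each integral is at most $D_k(\mu,F)$. This bound is approached by choosing $h(x,\cdot)$ measurably from a finite set. Lusin's theorem lets us replace the indicators of that choice by a continuous partition of unity, at arbitrarily small cost. The result is a uniform limit of functions of the stated form. This proves the claim. Both assertions follow, the first because the bracket lies in $[-1,1]$. □

In particular, if uniformly tame measures converge in total variation at a computable rate to a nonzero limit, then the limit is tame. The next lemma is an $L^1$ version of Freer and Roy's theorem, and uses their idea of simulating future observations.

**Lemma 3.** *A prior is tame if and only if its predictives are $L^1$-computable.*

*Proof.* The mean map $\mathscr P^2\to\mathscr P$ is computable and 1-Lipschitz, which gives one direction.

For the other, call $f\in L^1(M_k)$ computable if it can be effectively approximated by rational combinations of tents. The operator $T_kf(x)=\int f(x,y)\,P_k(x)(dy)$ is a contraction from $L^1(M_{k+1})$ to $L^1(M_k)$. If $f$ is $C$-Lipschitz, replacing $P_k$ by a simple kernel within $\eta$ changes $T_kf$ by at most $C\eta$. So $T_k$ preserves computability. Iterating, the functions

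$$w_\psi=\mathbf E[\psi(X_{k+1:k+m})\mid X_{1:k}]$$

are computable in $L^1(M_k)$ for all $N$-tents $\psi$ on $S^m$.

Let $\hat\nu_\psi$ be the empirical measure of the coordinates of the center of $\psi$. Then $\sum_\psi w_\psi\,\delta_{\hat\nu_\psi}$ is the conditional law of the empirical measure of $m$ further observations, each randomly rounded to the grid. Its mean distance from $\Pi_k$ is at most $1/N+1/(2\sqrt m)$. Approximating the weights and projecting them onto the simplex gives computable kernels converging effectively to $\Pi_k$. □

## 3 Ties in species sampling models

A *species sampling model* (Pitman 1996) is an exchangeable sequence whose predictive is a mixture of a nonatomic measure $H$ and point masses at the observed values, with weights depending only on the pattern of ties. Given that pattern, the distinct values are i.i.d. from $H$.

**Theorem 1.** *Suppose that each predictive $P_k$ of a species sampling model has a version that is continuous on a set of full $M_k$-measure. Then there is $\alpha\in[0,\infty]$ such that, for all $k\ge1$ and almost all $x$,*

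$$P_k(x)=\frac{\alpha H+\sum_{i\le k}\delta_{x_i}}{\alpha+k}.$$

*Thus the sequence is constant ($\alpha=0$), i.i.d. ($\alpha=\infty$), or directed by a Dirichlet process.*

*Proof.* Suppose that $X_1,\dots,X_k$ are distinct with positive probability. On that event, symmetry gives

$$P_k(x)=a_k\sum_{i\le k}\delta_{x_i}+(1-ka_k)H \tag{4}$$

for a constant $a_k$. We also have $H^{\otimes k}\ll M_k$. So the points of the continuity set at which (4) holds are dense in $(\operatorname{supp}H)^k$, which carries $M_k$. By continuity, (4) holds $M_k$-almost everywhere, including at ties.

If this applies to every $k$, then $ka_k<1$ for all $k$. Given $k$ distinct values, repeating $X_1$ and then seeing a new value is as likely as the reverse order. Hence

$$a_k\big(1-(k+1)a_{k+1}\big)=(1-ka_k)\,a_{k+1}.$$

So $a_{k+1}=a_k/(1+a_k)$, and $a_k=1/(\alpha+k)$ for some $\alpha\in(0,\infty]$.

Otherwise, take the largest $k$ to which it applies. Then $ka_k=1$, so $X_{k+1}\in\{X_1,\dots,X_k\}$ almost surely. The directing measure therefore satisfies $\nu(A)^k(1-\nu(A))=0$ almost surely for every rational interval $A$, and so it is a point mass. □

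Freer and Roy suggest, after their Example 9, that their theorem covers many further species sampling models. Their argument works if the pattern of ties is supplied with the data. By Theorem 1, it covers no further nondegenerate model if only the real numbers are supplied.

**Example 1.** A Pitman–Yor process with computable parameters and base measure is tame, because its urn scheme samples the data together with the ties, and hence together with the predictive. The same holds for every species sampling model with computable weights and base measure.

## 4 Repairing a prior

**Theorem 2.** *For a prior $\mu$, the following are equivalent.*

1. *The predictives of $\mu$ are $L^1$-computable.*
2. *For every rational $\varepsilon\in(0,1)$ there is a prior $\tilde\mu\ge(1-\varepsilon)\mu$ whose posteriors are everywhere computable, uniformly in $\varepsilon$.*
3. *For every rational $\varepsilon\in(0,1)$ there is a prior within total variation distance $\varepsilon$ of $\mu$ whose predictives are a.e. computable, uniformly in $\varepsilon$.*

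**Corollary 1.** *For every prior $\mu$ and $\varepsilon\in(0,1)$, there is a prior of the form (1) whose posterior has a continuous version on $S^k$ for every $k$. If $\mu$ is computable, these versions can be taken to be computable from the halting set $\emptyset'$.*

*Proof.* The proof of Theorem 2 relativizes. Every prior is tame relative to an oracle that lists simple approximations to its posteriors, and functions computable from an oracle are continuous. If $\mu$ is computable, then $\emptyset'$ can find such approximations, by Lemma 2. □

Unlike in Lusin's theorem, discarding a small set does not suffice.

**Example 2.** Following Ackerman, Freer, and Roy (2019, §5), let $\mu$ give equal weight to Lebesgue measure and to a measure on the rationals that charges each of them. The posterior after one observation records whether that observation is rational. This remains true under any reweighting that keeps both hypotheses, so a repair must add new ones.

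The proof chooses a continuous approximation to the posterior. Wherever the approximation is poor, it adds hypotheses that explain the data far better than $\mu$ does and that have the desired posterior. The difficulty is that a hypothesis which makes $(x_1,x_2)$ likely also produces $(x_1)$, $(x_1,x_1)$, $(x_1,x_2,x_2)$, and so on. Each of these needs a different posterior. Lemma 4 handles them all at once.

### 4.1 Templates and patches

**Definition 2.** A *template of order $n$* is a family of symmetric computable kernels $\Lambda_k:S^k\to\mathscr P^2$, for $0\le k\le n$. We usually omit the subscript. A finite measure $\rho$ *follows $\Lambda$ within $\delta$* if $d(\Pi_k^\rho,\Lambda_k)\le\delta$ holds $M_k^\rho$-almost everywhere for all $k\le n$.

By (3) and convexity, this property is preserved by nonnegative countable combinations of finite mass.

Fix $n\ge1$, rationals $\delta\in(0,\frac12]$ and $\beta\in(0,1]$, and an integer $J\ge2/\delta$. Fix computable *markers* $y_0,\dots,y_J\in(0,1)$ with $|y_j-j/J|<1/(2J)$. For $\nu\in\mathscr P$, put

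$$p_j(\nu)=\nu(\phi^J_j),\qquad R\nu=\sum_jp_j(\nu)\,\delta_{y_j}.$$

Then $d(R\nu,\nu)\le\delta$.

Call a template *adapted* if it obeys Bayes' rule at the markers, with likelihoods bounded below. Precisely, whenever $z\in S^k$ and $k+w\le n$, we require

$$p_{j_1}\cdots p_{j_w}\,\Lambda(z)=C\,\Lambda(z,y_{j_1},\dots,y_{j_w})\quad\text{for some number }C\ge\beta. \tag{5}$$

Set

$$K=\frac{(2n+2)^n}{\beta\delta},\qquad\gamma=\Big(\frac{\delta}{nK^{2n}}\Big)^n. \tag{6}$$

These constants do not depend on how rapidly the template varies.

**Lemma 4.** *Let $\mu$ be a prior and $\Lambda$ an adapted template of order $n$ that changes by at most $\delta$ when its argument moves by at most $1/N$. Let $1\le k\le n$, and let $\psi$ be an $N$-tent on $S^k$ with $M_k^\mu(\psi)>0$. Then there is a finite measure $\rho_\psi$ on $\mathscr P$, called a patch, that follows $\Lambda$ within $4\delta$ and satisfies*

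$$|\rho_\psi|\le2(n+1)^nM_k^\mu(\psi),\qquad M_k^{\rho_\psi}\ge\gamma\,\psi M_k^\mu .$$

*Proof.* Let $(c_1,\dots,c_k)$ be the center of $\psi$. For $\xi\in\mathscr P$ define

$$g(\xi)=\prod_{l\le k}\big(\xi(\psi_l)+s\big),\qquad\kappa_l^\xi=\frac{\psi_l\,\xi}{\xi(\psi_l)+s},$$

where the rational $s>0$ is small enough that $\mu(g)<2M_k^\mu(\psi)$.

Let $I$ be the set of $m\in\{0,1,\dots\}^k$ with $\sum_lm_l\le n$. It has at most $(n+1)^n$ elements. For $m\in I$, let $c^m$ be the tuple in which each $c_l$ is listed $m_l$ times, and put

$$t_{m,l}=\frac\delta n K^{2m_l-2n},\qquad\theta_{m,\xi}=1-\sum_lt_{m,l}|\kappa_l^\xi|\in[1-\delta,1].$$

For $\zeta\in\mathscr P$, define the probability measure

$$\nu_{m,\xi,\zeta}=\sum_lt_{m,l}\,\kappa_l^\xi+\theta_{m,\xi}\,R\zeta. \tag{7}$$

It lies within $2\delta$ of $\zeta$. Let $\rho_\psi$ be the image under (7) of the measure on triples $(m,\xi,\zeta)$ given by

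$$K^{-\|m\|^2}\,g(\xi)\,\mu(d\xi)\,\Lambda(c^m)(d\zeta),$$

where $\|\cdot\|$ is the Euclidean norm. The bound on $|\rho_\psi|$ is immediate.

For the bound on the marginal, keep only $m=(1,\dots,1)$ and the term $\kappa_1^\xi\otimes\dots\otimes\kappa_k^\xi$ in the expansion of $\nu_{m,\xi,\zeta}^{\otimes k}$. Its coefficient is $(\delta K^{1-2n}/n)^k\ge\gamma$, and

$$\int g(\xi)\,\kappa_1^\xi\otimes\dots\otimes\kappa_k^\xi\;\mu(d\xi)=\psi M_k^\mu .$$

It remains to bound the posteriors. Normalize the measure on triples, and draw a sample $z$ of size at most $n$ from $\nu_{m,\xi,\zeta}$. Label each observation by the term $\kappa_l^\xi$ or $\delta_{y_j}$ that produced it. Suppose that $a_l$ observations come from $\kappa_l^\xi$, so that $a\in I$, and that the others come from the markers $y_{j_1},\dots,y_{j_w}$.

Condition on $z$, the labels and $\xi$. The product $\prod_lt_{m,l}^{a_l}$ depends on $m$ only through the factor $K^{2m\cdot a}$. Completing the square, the conditional law of $(m,\zeta)$ is proportional to

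$$K^{-\|m-a\|^2}\;\theta_{m,\xi}^{\,w}\;p_{j_1}(\zeta)\cdots p_{j_w}(\zeta)\;\Lambda(c^m)(d\zeta).$$

By (5), the term $m=a$ has mass at least $2^{-n}\beta$, and it normalizes to $\Lambda(z')$, where $z'=(c^a,y_{j_1},\dots,y_{j_w})$. The other terms have total mass at most $(n+1)^n/K=2^{-n}\beta\delta$. So the conditional law of $\zeta$ is within $\delta$ of $\Lambda(z')$.

A permutation of $z'$ lies within $1/N$ of $z$, so $d(\Lambda(z'),\Lambda(z))\le\delta$. Therefore the conditional law of $\nu_{m,\xi,\zeta}$ is within $4\delta$ of $\Lambda(z)$. By convexity, this bound survives averaging over the labels and $\xi$. □

**Lemma 5.** *If $\mu$ is tame and no marker is an atom of $M_1^\mu$, then adding to $\mu$ a finite nonnegative rational combination of its patches gives a tame measure $\mu'$.*

*Proof.* The measure $\mu'$ is computable. It is a finite sum of images of measures $g(\xi)\mu(d\xi)\lambda(d\zeta)$ under maps of the form

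$$(\xi,\zeta)\mapsto f(\xi,\cdot)\,\xi+\sum_jq_j(\xi,\zeta)\,\delta_{y_j},$$

with $f,g,q_j,\lambda$ computable. For $\mu$ itself, take $f=g=1$ and $q_j=0$.

Fix a sample size $v$. A *pattern* $\ell\in\{*,0,\dots,J\}^v$ specifies which coordinates equal which markers, and leaves $k=k(\ell)$ coordinates free. Let $z_\ell(x)$ be the resulting tuple with free coordinates $x\in S^k$. Let $\Phi_\ell(x,\pi)$ be the sum, over the components above, of the images of

$$g(\xi)\prod_{i\le k}f(\xi,x_i)\prod_{\ell_i\ne*}q_{\ell_i}(\xi,\zeta)\;\pi(d\xi)\,\lambda(d\zeta).$$

This is a finite measure on $\mathscr P$, computable from $(x,\pi)$.

Expand $\mu'(d\nu)\,\nu^{\otimes v}(dz)$ by patterns. By (2), pattern $\ell$ contributes $M_k^\mu(dx)\,\Phi_\ell(x,\Pi_k^\mu(x))(d\nu)$ at $z=z_\ell(x)$. The markers are $M_1^\mu$-null, so different patterns are carried by disjoint subsets of $S^v$. Hence

$$D_v(\mu',F)=\sum_\ell\int\Psi\Big(\Phi_\ell\big(x,\Pi_k^\mu(x)\big),\,F(z_\ell(x))\Big)\,M_k^\mu(dx),$$

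where $\Psi(\varphi,\pi)=|\varphi|\,d(\varphi/|\varphi|,\pi)$ and $\Psi(0,\pi)=0$. The function $\Psi$ is computable, including near $\varphi=0$, because $0\le\Psi\le|\varphi|$. The first half of Lemma 1 shows that $D_v(\mu',F)$ is computable for simple $F$. The second half shows that $\mu'$ is tame. □

### 4.2 One round of repair

In any rational interval we can compute a point that is not an atom of a given computable measure. Indeed, the mass of a closed interval is upper semicomputable, so a search finds nested closed intervals whose lengths and masses tend to zero.

**Lemma 6.** *Let $\mu$ be tame, with marginals of full support. Given $n\ge1$ and positive rationals $\delta\le\frac12$, $\eta$ and $r$, we can compute a template $\Lambda$ of order $n$ and a finite measure $\rho$ such that:*

1. *$|\rho|\le\eta$, and $\mu+\rho$ is tame;*
2. *$\mu+\rho$ follows $\Lambda$ within $5\delta$;*
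3. *each $\Lambda_k(z)$ is an average of $\Pi_k^\mu$ under a probability measure that is absolutely continuous with respect to $M_k^\mu$ and is supported within distance $r$ of $z$.*

*Proof.* By rescaling, assume $|\mu|=1$.

*Constants.* Choose $J\ge\max(2/\delta,3/r)$, and choose markers that are not atoms of $M_1$. By full support, there is a rational $\beta>0$ with $\beta<\delta M_n(\psi)$ for every $J$-tent $\psi$ on $S^n$. Define $\gamma$ by (6), and put

$$\tau=\frac{\eta\gamma\delta}{10\,n(n+1)^n}.$$

Choose computable functions $b_j:S\to[0,1]$ with disjoint supports, such that $b_j(y_j)=1$ and $b_j$ is supported within $1/J$ of $y_j$. Make them so narrow that $b=\sum_jb_j$ satisfies $M_1(b)<\tau/n$. Put $b_*=1-b$.

*Smoothing.* For a kernel $F$ on $S^k$, let

$$A_NF(x)=\sum_{N\text{-tents }\psi}\frac{\psi(x)}{M_k(\psi)}\int\psi F\,dM_k ,$$

and put $L_k^N=A_N\Pi_k$. By (2), $\int\psi\,\Pi_k\,dM_k$ is the measure $\nu^{\otimes k}(\psi)\,\mu(d\nu)$. So $L_k^N$ is computable and symmetric.

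By convexity, $A_N$ does not increase mean distances. It converges uniformly to the identity on each continuous kernel. Hence $D_k(\mu,L_k^N)\to0$. Using Lemma 1, find $N\ge J$ with $D_k(\mu,L_k^N)<\tau$ for all $k\le n$, and set

$$G=(1-\delta)L^N+\delta L^J.$$

The coarse term gives a bound independent of $N$. For $x\in S^k$ and $k+w\le n$,

$$\big|p_{j_1}\cdots p_{j_w}G(x)\big|\ \ge\ \delta\sum_{J\text{-tents }\psi}\psi(x)\,\frac{M_{k+w}(\psi\otimes\phi^J_{j_1}\otimes\dots\otimes\phi^J_{j_w})}{M_k(\psi)}\ \ge\ \beta. \tag{8}$$

*The template.* For $z\in S^k$ with $k\le n$, define

$$Q(z)=\sum_{\ell\in\{*,0,\dots,J\}^k}\ \prod_{i\le k}b_{\ell_i}(z_i)\ \Big(\prod_{\ell_i\ne*}p_{\ell_i}\Big)\,G\big((z_i)_{\ell_i=*}\big),\qquad\Lambda(z)=\frac{Q(z)}{|Q(z)|}.$$

The scalar coefficients sum to one, so $\beta\le|Q(z)|\le1$ by (8). Thus $\Lambda$ is a template. It is adapted, because $Q(z,y_j)=p_jQ(z)$.

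Each term of $Q(z)$ has the form $\nu^{\otimes k}(f)\,\mu(d\nu)=\int f\,\Pi_k\,dM_k$, where $f\ge0$ is supported within $3/J$ of $z$. This proves (3) of the lemma.

Since $\Lambda(z)\ge Q(z)\ge\prod_ib_*(z_i)\,G(z)$, we have $d(\Lambda(z),G(z))\le\sum_ib(z_i)$. Therefore

$$d(\Pi_k(z),\Lambda(z))\le\delta+e_k(z),\quad\text{where }e_k(z)=d(\Pi_k(z),L_k^N(z))+\sum_{i\le k}b(z_i). \tag{9}$$

Note that $e_0=0$.

*Covering the error.* Fix $1\le k\le n$. Put $F_0=L_k^N$, and for $i\ge1$ compute simple kernels $F_i$ with $D_k(\mu,F_i)\le2^{-i}\tau$. Then $F_i\to\Pi_k$ almost everywhere. So $e_k\le\sum_{i\ge0}f_i$ almost everywhere, where

$$f_0(z)=\sum_{l\le k}b(z_l),\qquad f_i=d(F_{i-1},F_i)\quad(i\ge1).$$

These functions are computable, with $M_k(f_0)\le\tau$ and $M_k(f_i)\le3\cdot2^{-i}\tau$.

For each $i$, compute a finite nonnegative rational combination of tents that lies between $f_i$ and $f_i+2^{-i-1}\tau$. Use tents fine enough for Lemma 4 to apply to $\Lambda$. Together these give a series $\sum_\psi a_\psi\psi$ that dominates $e_k$ almost everywhere. Its integral is at most $5\tau$ and converges at a computable rate.

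Summing also over $1\le k\le n$, let

$$\rho=\frac1{\gamma\delta}\sum_\psi a_\psi\,\rho_\psi .$$

By Lemma 4, $|\rho|\le10n(n+1)^n\tau/(\gamma\delta)=\eta$. By Lemmas 5 and 2, $\mu+\rho$ is tame. This proves (1) of the lemma.

*The new posterior.* By Lemma 4, $\rho$ follows $\Lambda$ within $4\delta$, and $M_k^\rho\ge(e_k/\delta)M_k^\mu$ for all $k\le n$. Let $u=dM_k^\mu/dM_k^{\mu+\rho}$. The last inequality says that $1-u\ge ue_k/\delta$, so $ue_k\le\delta$. By the mixture formula (3) and the bound (9), almost everywhere

$$d(\Pi_k^{\mu+\rho},\Lambda_k)\le u(\delta+e_k)+(1-u)\,4\delta\le5\delta. \qquad\square$$

### 4.3 Passing to the limit

*Proof of Theorem 2.* Condition 2 implies condition 3 by taking means. Under condition 3, the approximating priors are uniformly tame, by Lemmas 1 and 3. So $\mu$ is tame by Lemma 2, and condition 1 follows from Lemma 3.

Now assume condition 1, so that $\mu$ is tame. Compute a dense sequence $(u_i)_{i\ge1}$ in $(0,1)$ containing no atom of $M_1^\mu$. Put

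$$H=\sum_i2^{-i}\delta_{u_i},\qquad\mu_0=\mu+\tfrac\varepsilon2\,\delta_H .$$

The marginals of $\mu_0$ have full support. For $k\ge1$, the measures $M_k^\mu$ and $H^{\otimes k}$ are mutually singular, so

$$D_k(\mu_0,F)=D_k(\mu,F)+\tfrac\varepsilon2\int d(\delta_H,F)\,dH^{\otimes k}.$$

Since $\mu_0$ is computable, Lemma 1 shows that it is tame.

For $n=1,2,\dots$, apply Lemma 6 to $\mu_{n-1}$ with order $n$, $\delta=2^{-n}$ and $\eta=2^{-n-1}\varepsilon$. This yields a template $\Lambda^n$ and a tame measure $\mu_n\ge\mu_{n-1}$. Take $r=1$ in the first round. In later rounds, take $r$ so small that $\Lambda^{n-1}$ changes by at most $2^{-n}$ over distance $r$.

Let $n\ge2$ and $k<n$. The measure $\mu_{n-1}$ follows $\Lambda^{n-1}$ within $10\cdot2^{-n}$. Since $\Lambda^n_k(z)$ is a local average of the posterior of $\mu_{n-1}$, convexity gives

$$d\big(\Lambda_k^n(z),\Lambda_k^{n-1}(z)\big)\le11\cdot2^{-n}\qquad\text{for every }z\in S^k.$$

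So $\Lambda_k^n$ converges uniformly, at a computable rate, to an everywhere computable kernel $\Lambda_k^\infty$.

The measures $\mu_n$ increase to a measure $\mu_\infty\ge\mu$ of mass at most $1+\varepsilon$. For $n\ge\max(k,1)$, Lemma 2 gives

$$D_k(\mu_\infty,\Lambda_k^\infty)\le|\mu_\infty-\mu_n|+(5+11)\,2^{-n}|\mu_n| ,$$

which tends to zero. Thus $\Lambda_k^\infty$ is a version of the posterior of $\tilde\mu=\mu_\infty/|\mu_\infty|$, and $\tilde\mu\ge(1-\varepsilon)\mu$. Every step is uniform in $\varepsilon$. □

For real-valued sequences, identify $\mathbb R$ computably with $(0,1)$. The markers and the points $u_i$ are interior, so the construction puts no mass at the endpoints. Theorem 2 then holds with "a.e. computable" in condition 2.

**Example 3.** Let $\mu$ be a Pitman–Yor prior as in Example 1, with positive discount and nonatomic base measure. By Theorem 1, its posteriors are not a.e. computable from any oracle. By Theorem 2, there is a model that is exactly this Pitman–Yor process with probability $1-\varepsilon$, and whose exact posterior is computed by one program on every data set.

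The two models also agree throughout learning. Let $Z_k$ be the posterior probability of the second component in (1). It bounds the total variation distance between the two posteriors, and under $\tilde\mu$ it is a martingale with mean $\varepsilon$. Suppose $\varepsilon\le\frac12$ and the data are drawn from the original model. By the maximal inequality, with probability at least $1-2\sqrt\varepsilon$ the posteriors stay within $\sqrt\varepsilon$ in total variation at all sample sizes simultaneously.

## 5 A prior with no computable repair

The oracle in Corollary 1 cannot be weakened, even if we allow a large change of prior and give up uniformity. The construction adapts the one-way function of Barmpalias and Zhang (2024), which copies input bits according to an enumeration of the halting set.

**Theorem 3.** *There is a computable prior $\mu$ with the following property. If a prior $\mu'$ is not singular to $\mu$, and its predictives are $L^1$-computable relative to an oracle $A$, then $A$ computes $\emptyset'$.*

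*Proof.* Let $e_1,e_2,\dots$ computably enumerate $\emptyset'\subseteq\{1,2,\dots\}$ without repetition. Let $\lambda$ be the law of $\theta=(\theta_e)_{e\ge1}$, where the strings $\theta_e\in\{0,1\}^e$ are independent and uniform. With $\iota(\omega)=\sum_i2\omega_i3^{-i}$, put

$$x_\theta=\iota(0\,\theta_{e_1}\theta_{e_2}\cdots),\qquad y_\theta=\iota(1\,\theta_1\theta_2\cdots).$$

Let $\mu$ be the law of $\frac12(\delta_{x_\theta}+\delta_{y_\theta})$. It is computable.

If $\mu'$ is not singular to $\mu$, then $\mu\wedge\mu'$ is the image of a nonzero measure $\lambda'\le\lambda$. So $M_2^{\mu'}$ dominates the image of $\lambda'/4$ under $\theta\mapsto(x_\theta,y_\theta)$. Let $\tau$ be the first marginal of that image. Put $c=|\tau|>0$ and $s=d\tau/dM_1^{\mu'}$.

Given $e$, compute a Lipschitz partition of unity $(\chi_w)_{w\in\{0,1\}^e}$ on $S$ such that $\chi_w(y_\theta)=1$ whenever $\theta_e=w$. Put $q_w(x)=P_1^{\mu'}(x)(\chi_w)$. Using $A$, compute a simple kernel $F$ for which $\hat q_w(x)=F(x)(\chi_w)$ satisfies

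$$\int\max_w|q_w-\hat q_w|\,dM_1^{\mu'}\le2^{-e}.$$

Then compute $u(e)$ such that replacing all blocks $\theta_{e_i}$ with $i>u(e)$ by zeros changes each $\hat q_w(x_\theta)$ by at most $2^{-e}$.

Suppose that $e=e_i$ for some $i>u(e)$. Then $\theta_e=w(x_\theta)$ for a Borel function $w$. The lower bound on $M_2^{\mu'}$ gives $q_{w(x)}(x)\ge s(x)$ almost everywhere, and so

$$\int q_{w(x)}(x)\,\tau(dx)\ge\int s^2\,dM_1^{\mu'}\ge c^2 .$$

On the other hand, evaluating $(\hat q_w)$ at the truncated point gives a probability vector that is independent of $\theta_e$ under $\lambda$. Its entry at $\theta_e$ has mean $2^{-e}$. Adding the two approximation errors shows that the same integral is at most $3\cdot2^{-e}$.

These bounds conflict for all large $e$. Hence, with finitely many exceptions, $e\in\emptyset'$ if and only if $e\in\{e_1,\dots,e_{u(e)}\}$. Since $u$ is computable from $A$, so is $\emptyset'$. □

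## 6 Related work

The closest results are those of Freer and Roy (2010) and Ackerman, Freer, and Roy (2019). The latter paper exhibits two obstacles to conditioning: discontinuity, and an encoding of the halting problem that defeats even $L^1$-computability. Its positive results require discrete observations, a suitable conditional density, added noise, or computable predictives. For exchangeable sequences, Corollary 1 removes the first obstacle with no assumption on the prior. Theorem 2 identifies exactly what remains, and Theorem 3 shows that the second obstacle can affect every nonsingular alternative to a given prior.

The sufficiency of $\emptyset'$ for $L^1$ approximation parallels the result of Hoyrup, Rojas, and Weihrauch (2011) on Radon–Nikodym derivatives. Effective forms of Lusin's theorem (see Miyabe 2013) make an $L^1$-computable function computable off a small set. Applied to posteriors, they give no reason for the modified kernels to come from a common prior. Securing this is the purpose of Lemmas 4–6.

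The last step of Theorem 1 is the classical characterization of the Dirichlet process by linear prediction (see Lo 1991). Our observation is that continuity forces linearity. Saad (2026) studies disintegration for programs with exact real computation, a setting to which this continuity obstruction does not apply.

Dolera and Mainini (2020) give conditions for continuity of posteriors in dominated models. Camerlenghi et al. (2022) derive contraction rates in non-dominated models from a Lipschitz condition on the posterior, and apply them to Dirichlet and normalized extended gamma processes. By Theorem 1, no other nondegenerate species sampling model meets their condition. Our repair supplies continuity, but we do not claim a Lipschitz bound.

Contaminated priors are a standard tool of robust Bayesian analysis (Berger and Berliner 1986). Owhadi, Scovel, and Sullivan (2015) show that small perturbations of a model can change posterior conclusions drastically at given data. Our patches exploit a similar sensitivity, but control it at all data sets and sample sizes together.

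The construction is far from efficient, as the constants in (6) suggest. It would be useful to know which priors have repairs whose posteriors can be computed quickly.

## References

N. L. Ackerman, C. E. Freer, and D. M. Roy. On the computability of conditional probability. *J. ACM*, 66(3), 2019. arXiv:1005.3014.

G. Barmpalias and X. Zhang. Computable one-way functions on the reals. arXiv:2406.15817, 2024.

J. Berger and L. M. Berliner. Robust Bayes and empirical Bayes analysis with ε-contaminated priors. *Ann. Statist.*, 14:461–486, 1986.

F. Camerlenghi, E. Dolera, S. Favaro, and E. Mainini. Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225, 2022.

E. Dolera and E. Mainini. On uniform continuity of posterior distributions. *Statist. Probab. Lett.*, 157:108627, 2020.

C. E. Freer and D. M. Roy. Posterior distributions are computable from predictive distributions. In *Proc. AISTATS*, JMLR W&CP 9, 2010.

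M. Hoyrup and C. Rojas. Computability of probability measures and Martin-Löf randomness over metric spaces. *Inform. and Comput.*, 207:830–847, 2009.

M. Hoyrup, C. Rojas, and K. Weihrauch. Computability of the Radon–Nikodym derivative. In *Proc. Computability in Europe*, 2011.

A. Y. Lo. A characterization of the Dirichlet process. *Statist. Probab. Lett.*, 12:185–187, 1991.

K. Miyabe. $L^1$-computability, layerwise computability and Solovay reducibility. *Computability*, 2:15–29, 2013.

H. Owhadi, C. Scovel, and T. Sullivan. Brittleness of Bayesian inference under finite information in a continuous world. *Electron. J. Stat.*, 9:1–79, 2015.

J. Pitman. Some developments of the Blackwell–MacQueen urn scheme. In *Statistics, Probability and Game Theory*, IMS Lecture Notes Monogr. Ser. 30, pages 245–267, 1996.

F. A. Saad. Bayes rule for conditioning probabilistic programs. arXiv:2610.10792, 2026.

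K. Weihrauch. *Computable Analysis*. Springer, 2000.
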